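# Generative Adversarial Imitation Learning against All Bounded State Rewards: Minimax Sample Complexity in Linear Kernel MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for generative adversarial imitation learning (GAIL) on large state spaces usually restrict the reward set and pay for its capacity. We show that in the linear kernel MDPs of Liu et al. (2021), the state-dependent part of the reward needs no restriction. Their regularity constant $R$ and the volume of the state space combine into an effective number of states, $M=R^2\,\mathrm{Vol}(\mathcal S)$. The state distributions of an arbitrary expert can then be matched in total variation, with no continuity, low-rank or policy-class assumption.

For known dynamics and $A$ actions, we determine up to absolute constants how many demonstrations are needed for error $\epsilon$ per step. The answer is $M/\epsilon^2$ for state-action trajectories, $M\log(1+A\epsilon^2)/\epsilon^4$ for state trajectories, and $M\log(A)/\epsilon^4$ for empirical state marginals. For unknown dynamics, the first rate is attained by an estimator that fits no model and whose error does not depend on the feature dimension $d$. With $N_1$ demonstrations, $K$ episodes and horizon $H$, this gives regret $\widetilde{\mathcal O}(H^{3/2}dK^{1/2}+KHM^{1/2}N_1^{-1/2})$ against all bounded state rewards and all linear rewards simultaneously. A corresponding bound holds offline.

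## 1 Introduction

In GAIL (Ho and Ermon, 2016), an agent seeks a policy that no reward in a prescribed set can separate from the expert. The guarantee is useful only if that set contains the reward one cares about. However, the expert's return is normally estimated by a Monte Carlo average, which forces the set to be small. On a continuous state space, the set of all bounded functions of the state appears hopeless. The indicator of the demonstrated states separates the empirical distribution from every policy, including the expert.

Liu et al. (2021) analyze online and offline GAIL when both the transition kernel and the reward are linear in known features. They also assume that, at each state-action pair, the supremum of a combination of transition features is at most $R$ times its $L^2$ norm. This condition controls their regression on Dirac masses, after which $R$ and $\mathrm{Vol}(\mathcal S)$ are absorbed into constants. We ask whether the condition does more:

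> *Once the transitions are linear and regular, must the reward set be restricted at all? If not, how many demonstrations are needed, and what must they record?*

**Contribution.** Our answer has three parts.

- We show that only the dependence of the reward on the action must be restricted. Projecting each observed next state onto a known local subspace gives an unbiased estimate of the expert's state density. Its $L^1$ error is at most $\sqrt{M/N_1}$, for every $d$ and every action space. Against arbitrary state-action rewards, no number of demonstrations suffices.

- We find the minimax number of demonstrations in three formats, up to absolute constants.

  | Each step of the demonstrations records | Demonstrations for gap $H\epsilon$ |
  |---|---|
  | state, action and next state | $M/\epsilon^2$ |
  | state and next state | $M\log(1+A\epsilon^2)/\epsilon^4$ |
  | the empirical distribution of states | $M\log(A)/\epsilon^4$ |

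  Thus a discriminator that sees single states needs order $\epsilon^{-4}$ demonstrations however it is regularized, although the objective involves only single states. Showing it the preceding state restores order $\epsilon^{-2}$. Showing it the preceding action saves a further factor of $A$ for small $\epsilon$.

- We turn these estimates into online and offline guarantees for unknown dynamics. With $M$ treated as a constant, the bounds have better dependence on $H$ and $d$ than those of Liu et al. (2021), and they hold for a much larger reward set.

**Related Works.** Shani et al. (2021) allow all bounded rewards in tabular MDPs and pay for the number of states; see also Rajaraman et al. (2020). With general function approximation, the expert sample complexities of Chang et al. (2021), Xu et al. (2024), Li et al. (2026) and Zhou et al. (2026) involve the log covering number of the reward set, which is infinite here. Other results assume a small policy class (Sun et al., 2019; Foster et al., 2024), a small value class (Moulin et al., 2025b; Viano et al., 2026), or a linear MDP (Moulin et al., 2025a). We assume none of these.

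Averaging a known transition density over sampled states is the look-ahead estimator of Henderson and Glynn (2001). Azaïs et al. (2026) study versions with an estimated kernel. For known dynamics, our first upper bound follows from this idea and feature matching (Abbeel and Ng, 2004). Our estimator does not need the kernel. Bounded transition densities are also known as pushforward coverability, which Amortila et al. (2024) use in reinforcement learning (RL) to obtain approximate linear structure.

With a single decision state, our second format is a convex aggregation problem, and its rate has the shape found by Tsybakov (2003). The difficulty in an MDP is that the dictionary and the mixing weights change with the state, and no state need be seen twice. We handle this by combining the localized Gaussian width of a convex hull (Bellec, 2019) with an auxiliary Gaussian observation, in the spirit of El Alaoui and Montanari (2022). Our lower bounds use a second-moment estimate for permutation mixtures, which Han and Niles-Weed (2024) study in general.

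The matching stage follows optimistic and pessimistic maximum likelihood (Liu et al., 2023; Uehara and Sun, 2021). Its interaction term $H^{3/2}dK^{1/2}$ is the known minimax order for RL in linear mixture MDPs (Zhou et al., 2021), and we do not claim that order as new.

**Notations.** We write $[n]=\{1,\dots,n\}$. For functions on $\mathcal S$, the norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ use the reference measure. Mutual information is $I(\cdot\,;\cdot)$, and logarithms are natural. The letter $C$ denotes absolute constants that may change between occurrences, and $\widetilde{\mathcal O}$ hides logarithmic factors.

## 2 Preliminary

### 2.1 Episodic Markov Decision Process

The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel, and $\mathcal S$ carries a finite reference measure $\mathrm ds$. An episode $(s_1,a_1,\dots,s_H,a_H)$ starts at a fixed state $x$, and $s_{h+1}$ has density $\mathcal P_h(\cdot\mid s_h,a_h)$. Policies may be randomized and history-dependent. For $h\ge2$, let $\rho_h^\pi$ be the density of $s_h$ under $\pi$. The return is $J(\pi,r)=\mathbb E_\pi\sum_h r_h(s_h,a_h)$.

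### 2.2 Generative Adversarial Imitation Learning

The expert $\pi^{\mathrm E}$ is an arbitrary policy. The gap of $\pi$ on a reward set $\mathcal R$ is
$$\mathbf D_{\mathcal R}(\pi^{\mathrm E},\pi)=\sup_{r\in\mathcal R}\big[J(\pi^{\mathrm E},r)-J(\pi,r)\big].$$
Given a feature map $\psi$ into any Euclidean space with $\|\psi\|_2\le1$, we take
$$\mathcal R_\psi=\big\{r: r_h(s,a)=f_h(s)+\psi(s,a)^\top\mu_h,\ \ f_h:\mathcal S\to[-1,1]\text{ measurable},\ \|\mu_h\|_2\le1\big\}.$$
Thus $\mathcal R_0$ consists of all bounded state rewards. The reward set of Liu et al. (2021) is $\sqrt d$ times the subset of $\mathcal R_\psi$ with $f=0$.

Write $\bar\psi_h^\pi=\mathbb E_\pi\psi(s_h,a_h)$. We call $\mathbf z(\pi)=\big((\rho_h^\pi)_{h\ge2},(\bar\psi^\pi_h)_{h\ge1}\big)$ the *profile* of $\pi$, and give profiles the norm $\|\mathbf z\|=\sum_h\|\rho_h\|_1+\sum_h\|\bar\psi_h\|_2$. Then
$$\mathbf D_{\mathcal R_\psi}(\pi^{\mathrm E},\pi)=\|\mathbf z(\pi^{\mathrm E})-\mathbf z(\pi)\|.\tag{2.1}$$

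The demonstration $\mathbb D^{\mathrm E}$ comes from $N_1$ independent expert episodes, in one of three formats.

- **(SA)** The state-action trajectories.
- **(ST)** The state trajectories.
- **(SM)** For each $h$, the unordered multiset of the $N_1$ states at step $h$.

In formats (ST) and (SM) we take $\psi=0$ and $2\le A=|\mathcal A|<\infty$.

In online GAIL, the agent plays policies $\pi^1,\dots,\pi^K$ and incurs
$$\mathrm{Regret}(K)=\sup_{r\in\mathcal R_\psi}\sum_{k=1}^K\big[J(\pi^{\mathrm E},r)-J(\pi^k,r)\big].$$
In offline GAIL, it receives an additional dataset $\mathbb D^{\mathrm A}$ of $N_2$ state-action trajectories, whose actions may be chosen adaptively.

### 2.3 Linear Function Approximation

**Assumption 2.1.** There is a known map $\phi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R^d$ with $\mathcal P_h(s'\mid s,a)=\phi(s,a,s')^\top\theta_h$. For every $(s,a)$, each function $f$ in $\mathcal L_{s,a}=\{\phi(s,a,\cdot)^\top y:y\in\mathbb R^d\}$ satisfies $\sup|f|^2\le R^2\int f^2<\infty$.

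This is the assumption of Liu et al. (2021) without their bounds on the sizes of $\phi$ and $\theta_h$. The product $M=R^2\,\mathrm{Vol}(\mathcal S)$ is unchanged by rescaling the reference measure, so **we normalize $\mathrm{Vol}(\mathcal S)=1$ and $R^2=M\ge1$.** For $f\in\mathcal L_{s,a}$ we have $\|f\|_\infty^2\le M\|f\|_\infty\|f\|_1$, and hence
$$\|f\|_\infty\le M\|f\|_1.\tag{2.2}$$
In particular, every density $p\in\mathcal L_{s,a}$ satisfies $p\le M$ and $\|p\|_2^2\le M$.

A tabular MDP has $M=|\mathcal S|$. For a different example, take arbitrary measurable sets $B_{s,a}\subset[0,1]^n$ of volume $1/2$. Let the next state be uniform on $B_{s,a}$ or on its complement, with probabilities linear in $\theta_h$. Then $M=2$, although the kernel can be discontinuous and of infinite rank.

Let $\Theta$ be the set of $\vartheta$ for which $\mathcal P_\vartheta=\phi^\top\vartheta$ is a transition density, and let $\|y\|_*=\sup_{s,a}\|\phi(s,a,\cdot)^\top y\|_1$. After restricting to the span of $\Theta$ and removing null directions, $\|\cdot\|_*$ is a norm. The set $\Theta$ has diameter at most $2$ and lies in an affine hyperplane. By the volume argument, for $\eta\le1$ it has an $\eta$-net $\Theta_\eta\subset\Theta$ with
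$$\log|\Theta_\eta|\le(d-1)\log(5/\eta).\tag{2.3}$$

## 3 Algorithm

Algorithm 1 estimates the expert's profile and then matches it. We write $\mathbf z(\pi,\boldsymbol\vartheta)$ for the profile of $\pi$ under the parameters $\boldsymbol\vartheta\in\Theta^{H-1}$.

> **Algorithm 1: A unified framework for online and offline GAIL**
>
> 1. Construct an estimate $\widehat{\mathbf z}$ of $\mathbf z(\pi^{\mathrm E})$ from $\mathbb D^{\mathrm E}$.
> 2. (Online) For $k=1,\dots,K$, choose $(\pi^k,\boldsymbol\vartheta^k)\in\arg\min_{\pi,\ \boldsymbol\vartheta\in\mathcal C^{k-1}}\|\mathbf z(\pi,\boldsymbol\vartheta)-\widehat{\mathbf z}\|$ and play $\pi^k$.
> 3. (Offline) Output $\widehat\pi\in\arg\min_\pi\sup_{\boldsymbol\vartheta\in\mathcal C^{N_2}}\|\mathbf z(\pi,\boldsymbol\vartheta)-\widehat{\mathbf z}\|$.

If a minimum is not attained, an approximate minimizer adds only its tolerance to the gap. We denote the target error by $\delta_{N_1}=\|\widehat{\mathbf z}-\mathbf z(\pi^{\mathrm E})\|$.

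### 3.1 Target Estimation Stage

**Format (SA).** Let $\Sigma(s,a)=\int\phi(s,a,s')\phi(s,a,s')^\top\mathrm ds'$, with pseudoinverse $\Sigma(s,a)^+$. The reproducing kernel of $\mathcal L_{s,a}$ is
$$\kappa_{s,a}(t,t')=\phi(s,a,t)^\top\Sigma(s,a)^+\phi(s,a,t').$$
We estimate $\bar\psi_h^{\pi^{\mathrm E}}$ by its sample mean and set
$$\widehat\rho_{h+1}=\frac1{N_1}\sum_{i=1}^{N_1}\kappa_{s_h^i,a_h^i}(s_{h+1}^i,\cdot).\tag{3.1}$$
Each summand is a Dirac regression fitted to a single transition. The individual fits are noisy, but they are unbiased and bounded in $L^2$.

**Format (ST).** We use a minimax estimator of $\rho_{h+1}^{\pi^{\mathrm E}}$ from the pairs $(s_h^i,s_{h+1}^i)$. Its existence is shown in §5.2.

**Format (SM).** Draw $m=\lceil M/\epsilon^2\rceil$ states $S_1,\dots,S_m$ without replacement from the multiset at step $h$. Guessing their actions gives the candidates
$$\mathcal W=\Big\{\frac1m\sum_{i=1}^m\mathcal P_\vartheta(\cdot\mid S_i,a_i):a_1,\dots,a_m\in\mathcal A,\ \vartheta\in\Theta_\epsilon\Big\}.$$
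Let $\mathcal Y=\{\{g>g'\}:g,g'\in\mathcal W\}$, and let $\widehat\nu$ be the empirical distribution at step $h+1$. Following Yatracos (1985), set
$$\widehat\rho_{h+1}\in\arg\min_{g\in\mathcal W}\max_{Y\in\mathcal Y}\Big|\int_Yg-\widehat\nu(Y)\Big|.\tag{3.2}$$

### 3.2 Matching Stage

Let $N=K$ online and $N=N_2$ offline. For a confidence level $\xi\in(0,1)$, put
$$\beta=d\log(5MN^2)+\log(3H/\xi)+1.$$
Using the first $n$ episodes of the agent or of $\mathbb D^{\mathrm A}$, let $\mathcal C_h^n$ contain all $\vartheta\in\Theta$ whose log-likelihood $\sum_{\tau\le n}\log\mathcal P_\vartheta(s^\tau_{h+1}\mid s_h^\tau,a_h^\tau)$ is within $\beta$ of the supremum. Set $\mathcal C^n=\prod_h\mathcal C_h^n$.

## 4 Main Results

### 4.1 Analysis of the Number of Demonstrations

**Theorem 4.1 (Target Estimation).** Let Assumption 2.1 hold with $\theta_1,\dots,\theta_{H-1}$ unknown, and let $\epsilon\in(0,1]$. The estimators of §3.1, run at a small constant multiple of $\epsilon$, satisfy $\mathbb E\,\delta_{N_1}\le H\epsilon$ under the following conditions:
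$$\begin{aligned}
\text{(SA)}\quad&N_1\ge 4M/\epsilon^2,\\
\text{(ST)}\quad&N_1\ge C\big[M\log(1+A\epsilon^2)/\epsilon^4+(d-1)\log(2N_1/\epsilon)/\epsilon^2\big],\\
\text{(SM)}\quad&N_1\ge C\big[M\log(A)/\epsilon^4+(d-1)\log(2/\epsilon)/\epsilon^2\big].
\end{aligned}$$
In format (SA), it also holds with probability at least $1-\xi$ that
$$\delta_{N_1}\le2H\sqrt{M/N_1}\,\big(1+\sqrt{2\log(1/\xi)}\big).\tag{4.1}$$

*Proof.* See §5.

For a format $\mathrm F$, let $N_{\mathrm F}(\epsilon)$ be the least $N_1$ with the following property. In every MDP with horizon $H$ and $A$ actions that satisfies Assumption 2.1 with constant $M$, some agent that knows the MDP achieves $\mathbb E\,\mathbf D_{\mathcal R_0}(\pi^{\mathrm E},\widehat\pi)\le H\epsilon$ for every expert.

**Theorem 4.2 (Minimax Sample Complexity).** For $M\ge4$, $H\ge3$, $A\ge2$ and $\epsilon\le1/512$, up to absolute constants,
$$N_{\mathrm{SA}}(\epsilon)\asymp\frac M{\epsilon^2},\qquad N_{\mathrm{ST}}(\epsilon)\asymp\frac{M\log(1+A\epsilon^2)}{\epsilon^4},\qquad N_{\mathrm{SM}}(\epsilon)\asymp\frac{M\log A}{\epsilon^4}.$$
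The lower bounds hold with $d=1$ and Markov experts. In formats (SA) and (SM) they hold with deterministic experts.

*Proof.* See §6.

An agent that knows the MDP can simulate any number of interactions. It can also simulate any additional dataset whose collection does not depend on the expert. The lower bounds therefore hold for all $K$ and all such datasets.

For unknown dynamics, Theorem 4.1 matches the first lower bound for every $d$. It matches the other two whenever the term involving $d$ is dominated.

The action-dependent part of the reward cannot be freed in the same way.

**Proposition 4.3.** Let $\mathcal R$ contain all rewards $r_h:\mathcal S\times\mathcal A\to[-1,1]$. For every $N_1$ and $H\ge3$, there is a known MDP with $M=4$, $d=1$ and $A=2$ in which every agent has $\mathbb E\,\mathbf D_{\mathcal R}(\pi^{\mathrm E},\widehat\pi)\ge H/16$ for some expert, even in format (SA).

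*Proof.* See §6.

### 4.2 Analysis of Online GAIL

**Theorem 4.4 (Regret).** Under Assumption 2.1, in any format, it holds with probability at least $1-\xi$ that
$$\mathrm{Regret}(K)\le\sum_{k=1}^K\mathbf D_{\mathcal R_\psi}(\pi^{\mathrm E},\pi^k)\le CH^{3/2}\sqrt{d\beta K\log(eK)}+2K\delta_{N_1}.$$

*Proof.* See §7.1.

By (4.1), the regret in format (SA) is $\widetilde{\mathcal O}(H^{3/2}d\sqrt K+KH\sqrt{M/N_1})$. After removing their reward scale $\sqrt d$, Liu et al. (2021) obtain $\widetilde{\mathcal O}(H^2d\sqrt K+KH^{3/2}\sqrt{d/N_1})$ for linear rewards alone.

We make no computational claim for Algorithm 1. In format (SA), however, the usual alternating scheme also handles $\mathcal R_0$ after one change to its reward update.

**Proposition 4.5 (Alternating Updates).** Let $\psi=0$, $f^1=0$ and $\eta=1/(2\sqrt{MK})$. After episode $k$, for $h\ge2$, set
$$f_h^{k+1}=\mathrm{clip}_{[-1,1]}\Big(f_h^k+\eta\big[\widehat\rho_h-\kappa_{s^k_{h-1},a^k_{h-1}}(s_h^k,\cdot)\big]\Big),$$
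and keep $f_1^k=0$. For any rule that chooses $\pi^k$ from the past,
$$\mathbb E\,\mathrm{Regret}(K)\le\mathbb E\sum_{k=1}^K\big[J(\pi^{\mathrm E},f^k)-J(\pi^k,f^k)\big]+3H\sqrt{MK}+2KH\sqrt{M/N_1}.$$

*Proof.* See §7.3.

The first term is a regret against adversarial bounded rewards. For finite action sets, optimistic policy optimization controls it (Cai et al., 2020).

### 4.3 Analysis of Offline GAIL

**Theorem 4.6 (Optimality Gap).** Under Assumption 2.1, in any format, the following hold with probability at least $1-\xi$.

(i) If $N_2^{-1}\sum_\tau\Sigma(s_h^\tau,a_h^\tau)\succeq c^\dagger\,\mathbb E_{\pi^{\mathrm E}}\Sigma(s_h,a_h)$ for every $h$, then
$$\mathbf D_{\mathcal R_\psi}(\pi^{\mathrm E},\widehat\pi)\le12H^2\sqrt{M\beta/(c^\dagger N_2)}+2\delta_{N_1}.$$

(ii) Suppose that $\mathbb D^{\mathrm A}$ consists of independent episodes of a policy $\pi^{\mathrm A}$. If the law of each $(s_h,a_h)$ under $\pi^{\mathrm E}$ is at most $C^{\mathrm E}$ times its law under $\pi^{\mathrm A}$, then
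$$\mathbf D_{\mathcal R_\psi}(\pi^{\mathrm E},\widehat\pi)\le64H^{3/2}\sqrt{C^{\mathrm E}\beta/N_2}+2\delta_{N_1}.$$

*Proof.* See §7.2.

The condition in (i) is the sufficient coverage of Liu et al. (2021). The two datasets need not be independent. In format (SA), taking $\mathbb D^{\mathrm A}=\mathbb D^{\mathrm E}$ in (ii) gives the gap $\widetilde{\mathcal O}\big(H\sqrt{(M+Hd)/N_1}\big)$ from demonstrations alone.

## 5 Proof of Theorem 4.1: Analysis of Target Estimation

Fix $h<H$. Let $S_i$ and $T_i$ be the states at steps $h$ and $h+1$ of the $i$-th demonstration. We estimate $w=\rho_{h+1}^{\pi^{\mathrm E}}$, the density of $T_i$.

### 5.1 State-Action Trajectories

If $(e_j)$ is an orthonormal basis of $\mathcal L_{s,a}$, then $\kappa_{s,a}(t,t')=\sum_je_j(t)e_j(t')$. Since $\mathcal P_h(\cdot\mid s,a)\in\mathcal L_{s,a}$,
$$\int\mathcal P_h(t\mid s,a)\,\kappa_{s,a}(t,\cdot)\,\mathrm dt=\mathcal P_h(\cdot\mid s,a).\tag{5.1}$$
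Moreover, $\|\kappa_{s,a}(t,\cdot)\|_2^2=\kappa_{s,a}(t,t)$. Assumption 2.1 applied to $\kappa_{s,a}(t,\cdot)$ gives $\kappa_{s,a}(t,t)^2\le M\kappa_{s,a}(t,t)$. Therefore
$$\|\kappa_{s,a}(t,\cdot)\|_2^2\le M.\tag{5.2}$$

The summands of (3.1) are thus independent with mean $w$, and
$$\mathbb E\|\widehat\rho_{h+1}-w\|_1\le\big(\mathbb E\|\widehat\rho_{h+1}-w\|_2^2\big)^{1/2}\le\sqrt{M/N_1}.$$
Each sample mean of $\psi$ has expected error at most $N_1^{-1/2}$. Hence $\mathbb E\,\delta_{N_1}\le2H\sqrt{M/N_1}$. Changing one demonstration changes $\delta_{N_1}$ by at most $4H\sqrt M/N_1$, so McDiarmid's inequality gives (4.1). ∎

### 5.2 State Trajectories

**Reduction to a Bayesian problem.** An instance is a pair $(\nu,\vartheta)$, where $\nu$ is the law of $(s_h,a_h)$. Its target is $w=\int\mathcal P_\vartheta(\cdot\mid s,a)\,\mathrm d\nu$. The state marginal of $\nu$ is dominated by $\mathrm ds$ if $h\ge2$, and by the point mass at $x$ if $h=1$. So all data laws are dominated by one probability measure.

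We consider estimators whose values are densities bounded by $M$. Let $\eta=\epsilon/N_1$. Moving $\vartheta$ to its nearest point in $\Theta_\eta$ changes $w$ by at most $\epsilon$ in $L^1$, and changes the data law by at most $\epsilon/2$ in total variation. The $L^1$ loss is at most $2$, so the risk changes by at most $2\epsilon$. We may therefore restrict to $\vartheta\in\Theta_\eta$.

As functions of the data and the state, the estimators form a closed, bounded, convex subset of an $L^2$ space. This set is weakly compact. Each risk is convex and norm-continuous on it, by bounded convergence, and hence weakly lower semicontinuous. By the minimax theorem of Fan (1953), a minimax estimator exists, and its risk is the supremum of the Bayes risks over finitely supported priors.

Fix such a prior. Then $w$ takes finitely many values. Let $G$ be an independent standard Gaussian vector in their linear span, and define the auxiliary observation
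$$U=\gamma w+G.$$
The next lemma says that if $U$ is informative about $w$, then a single pair $(S,T)$ is informative about $U$.

**Lemma 5.1 (One-Sample Information).** There is an absolute constant $C_0$ such that the following holds with $\omega(v)=C_0\sqrt{M(v+\log(1+Av))}$. Suppose that $\vartheta$ is fixed and $\nu$ has a finitely supported prior. Let $X=(S,T)$ be one observation and $v=I(U;X)$. Then
$$\gamma\,\mathbb E\big\|w-\mathbb E[w\mid U]\big\|_2^2\le\omega(v),\qquad I(w;U)\le\gamma\,\omega(v).$$

*Proof.* See Appendix A.2.

**Decay of the information.** Let $X_i=(S_i,T_i)$ and $\mathcal H_t=(\vartheta,X_1,\dots,X_t)$. Define
$$I_t=I(w;U\mid\mathcal H_t),\qquad v_t=I(U;X_{t+1}\mid\mathcal H_t),\qquad u_t=I(\vartheta;X_{t+1}\mid X_1,\dots,X_t).$$
Given $w$, the variable $U$ is independent of $\vartheta$ and the data. The chain rule therefore gives
$$I_t-I_{t+1}=v_t,\qquad\sum_tu_t\le\log|\Theta_\eta|.\tag{5.3}$$
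Apply Lemma 5.1 to the posterior given $\mathcal H_t$ and average. Since $\omega$ is concave,
$$\gamma\,\mathbb E\big\|w-\mathbb E[w\mid\mathcal H_t,U]\big\|_2^2\le\omega(v_t),\qquad I_t\le\gamma\,\omega(v_t).\tag{5.4}$$

Choose $\gamma=\omega(\epsilon^2)/\epsilon^2$, $\bar I=\gamma\,\omega(\epsilon^2)$ and $t_0=\lceil\bar I/\epsilon^2\rceil$. We claim that $I_{t_0}\le\bar I$.

Suppose not. Then $I_t>\bar I$ for all $t\le t_0$, so $v_t>\epsilon^2$ by (5.4). As $\omega^2$ is concave and vanishes at zero, (5.4) also gives $I_t^2\le\bar I^2v_t/\epsilon^2$. Hence, for $t<t_0$,
$$\frac1{I_{t+1}}-\frac1{I_t}\ge\frac{v_t}{I_t^2}\ge\frac{\epsilon^2}{\bar I^2}.$$
Summing yields $1/I_{t_0}\ge1/\bar I$, a contradiction.

Let $n=\lceil(\bar I+\log|\Theta_\eta|)/\epsilon^2\rceil$. By the claim and (5.3), some $t\in[t_0,t_0+n)$ satisfies $u_t+v_t\le\epsilon^2$.

**Upper bound of the Bayes risk.** For this $t$, (5.4) gives $\mathbb E\|w-\mathbb E[w\mid\mathcal H_t,U]\|_1\le\epsilon$. The functions $\mathbb E[w\mid\mathcal H_t,U]$ and $\mathbb E[w\mid X_1,\dots,X_t]$ are the corresponding conditional densities of $T_{t+1}$. By Pinsker's inequality, their expected $L^1$ distance is at most
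$$\sqrt{2\,I(\vartheta,U;T_{t+1}\mid X_1,\dots,X_t)}\le\sqrt{2(u_t+v_t)}\le\sqrt2\,\epsilon.$$
So if $N_1\ge t_0+n$, the Bayes risk is at most $(1+\sqrt2)\epsilon$. Including the discretization, the minimax estimator has risk at most $5\epsilon$.

Finally, $\epsilon^2\le\log(1+A\epsilon^2)$ because $A\ge2$ and $\epsilon\le1$. Thus $\bar I/\epsilon^2\le2C_0^2M\log(1+A\epsilon^2)/\epsilon^4$. Using (2.3), replacing $\epsilon$ by $\epsilon/5$ and summing over $h$ completes the proof. ∎

### 5.3 State Marginals

By exchangeability, we may assume that the $m$ selected states come from the first $m$ demonstrations. The estimator (3.2) satisfies (Devroye and Lugosi, 2001, Chapter 6)
$$\|\widehat\rho_{h+1}-w\|_1\le3\min_{g\in\mathcal W}\|g-w\|_1+4\max_{Y\in\mathcal Y}\Big|\int_Yw-\widehat\nu(Y)\Big|.$$

With the expert's actual actions $a_h^i$, the functions $\mathcal P_h(\cdot\mid S_i,a_h^i)$ are independent, have mean $w$, and have squared $L^2$ norm at most $M$. Replacing $\theta_h$ by a point of $\Theta_\epsilon$ shows that the minimum has expectation at most $\sqrt{M/m}+\epsilon\le2\epsilon$.

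The class $\mathcal Y$ is independent of $T_{m+1},\dots,T_{N_1}$. By Hoeffding's maximal inequality, the maximum has expectation at most
$$\frac m{N_1}+\sqrt{\frac{\log(2|\mathcal W|^2)}{2N_1}}.$$
Since $\log|\mathcal W|\le m\log A+(d-1)\log(5/\epsilon)$, this is at most $\epsilon$ under the stated condition. Rescaling $\epsilon$ and summing over $h$ completes the proof. ∎

## 6 Proof of Theorem 4.2 and Proposition 4.3: Minimax Optimality

For the upper bounds in Theorem 4.2, apply Theorem 4.1 at each step with the one-dimensional feature $\phi=\mathcal P_h$. A policy whose profile is closest to $\widehat{\mathbf z}$ has gap at most $2\delta_{N_1}$, by (2.1). It remains to prove the lower bounds.

**Construction.** Let $L=\lfloor M/4\rfloor$, and fix integers $q\ge1$, $B\ge2$ and a number $\alpha\in(0,1]$. There are *outcome states* $(b,z)\in[L]\times\{\pm1\}^{q\times B}$ and *decision states*. We use two variants.

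- In variant I, the decision states are $(b,j)\in[L]\times[q]$ and the actions are $a\in[B]$.
- In variant II, the decision states are $b\in[L]$ and the actions are $(j,a)\in[q]\times[B]$.

Any surplus actions are copies of the first one. In both variants, a decision state and an action determine a triple $(b,j,a)$. The next state is then $(b,z)$ with probability $2^{-qB}(1+\alpha z_{j,a})$. From an outcome state, every action leads to a uniform decision state. The initial state is an outcome state.

Spread reference mass $1/2$ uniformly over each type of state. The transition density is either $2L(1+\alpha z_{j,a})$ on block $b$, or $2$ on the decision states. In both cases $\|\mathcal P\|_\infty^2\le4L\|\mathcal P\|_2^2$, so Assumption 2.1 holds with $d=1$ and $\phi=\mathcal P$. Rescaling the total mass to $M$ also gives the norm bounds of Liu et al. (2021).

For each even $h<H$ and each $b\in[L]$, draw $\sigma^{h,b}\in[B]^q$ independently and uniformly. In variant I, the expert plays $\sigma_j^{h,b}$ at $(b,j)$. In variant II, it plays $(j,\sigma_j^{h,b})$ with $j$ uniform. At all other steps it plays the first action.

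**Lemma 6.1.** If $I(\sigma^{h,b};\mathbb D^{\mathrm E})\le\frac16q\log B$ for all $(h,b)$, then every agent has $\mathbb E\,\mathbf D_{\mathcal R_0}(\pi^{\mathrm E},\widehat\pi)\ge H\alpha/(32\sqrt q)$. Against all bounded state-action rewards, its expected gap is at least $H/16$.

*Proof.* See Appendix B.1.

**Lemma 6.2.** In variant I with format (SM), and in variant II with format (ST),
$$I(\sigma^{h,b};\mathbb D^{\mathrm E})\le e\alpha^2\Big(1+\frac{N_1}{Lq}\Big).$$

*Proof.* See Appendix B.2.

Let $q_0=\lfloor(64\epsilon)^{-2}\rfloor\ge64$. For Theorem 4.2 we always take $q\le q_0$ and $\alpha^2=q/q_0$. The first bound of Lemma 6.1 is then at least $2H\epsilon$.

**Format (SA).** Use variant I with $q=q_0$ and $B=2$. The data depend on $\sigma^{h,b}$ only through the actions taken in block $b$ at step $h$, whose expected number is $N_1/L$. Hence $I(\sigma^{h,b};\mathbb D^{\mathrm E})\le(N_1/L)\log2$. Lemma 6.1 applies whenever $N_1\le Lq_0/6$, which is of order $M/\epsilon^2$.

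The same argument with $L=1$, $\alpha=1$ and $q=6N_1$ proves Proposition 4.3.

**Formats (SM) and (ST).** Since $e/q_0\le\frac1{12}\log2$, Lemma 6.2 verifies the hypothesis of Lemma 6.1 whenever
$$N_1\le\frac{Lqq_0\log B}{12e}.\tag{6.1}$$
For (SM), use variant I with $q=q_0$ and $B=A$. The right-hand side of (6.1) is then of order $M\log(A)/\epsilon^4$.

For (ST), use variant II with $q=\min\{q_0,\lfloor A/2\rfloor\}$ and $B=\lfloor A/q\rfloor\ge2$. There are two cases.

- If $q=q_0$, then $A\epsilon^2\le(B+1)/4096\le B-1$, so $\log B\ge\log(1+A\epsilon^2)$.
- Otherwise $q\ge A/3$, so $qq_0$ is of order $A/\epsilon^2\ge\log(1+A\epsilon^2)/\epsilon^4$.

In both cases, the right-hand side of (6.1) is at least a constant times $M\log(1+A\epsilon^2)/\epsilon^4$. ∎

## 7 Proofs: Analysis of Online and Offline GAIL

For $y\in\mathbb R^d$, with the convention $0/0=0$, define
$$\ell_h(y;s,a)=\int\frac{|\phi(s,a,s')^\top y|^2}{\mathcal P_h(s'\mid s,a)+|\phi(s,a,s')^\top y|}\,\mathrm ds',\qquad\ell_h^\pi(y)=\mathbb E_\pi\,\ell_h(y;s_h,a_h).$$
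We use three lemmas, proved in Appendix C. The first is a standard likelihood bound. The second is a form of Hellinger subadditivity (Jayram, 2009). The third replaces the elliptical potential lemma (Abbasi-Yadkori et al., 2011).

**Lemma 7.1 (Confidence Sets).** With probability at least $1-\xi$, for all $h$ and $n\le N$ we have $\theta_h\in\mathcal C_h^n$, and every $\vartheta\in\mathcal C_h^n$ satisfies
$$\sum_{\tau\le n}\ell_h(\vartheta-\theta_h;s_h^\tau,a_h^\tau)\le16\beta,\qquad\sum_{\tau\le n}\ell_h^{\pi^\tau}(\vartheta-\theta_h)\le16\beta.$$
Here $\pi^\tau$ is the policy used in episode $\tau$, given the past.

**Lemma 7.2 (Simulation).** For every $\pi$ and $\boldsymbol\vartheta\in\Theta^{H-1}$, with $y_h=\vartheta_h-\theta_h$,
$$\|\mathbf z(\pi,\boldsymbol\vartheta)-\mathbf z(\pi)\|\le\min\Big\{16H\Big(\sum_h\ell_h^\pi(y_h)\Big)^{1/2},\ 2H\sum_h\mathbb E_\pi\|\phi(s_h,a_h,\cdot)^\top y_h\|_1\Big\}.$$

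**Lemma 7.3 (Potential).** Let $b\ge2$. If $\|y_k\|_*\le2$ and $\sum_{j<k}\ell_h^{\pi^j}(y_k)\le b$ for all $k\le K$, then $\sum_{k\le K}\ell_h^{\pi^k}(y_k)\le16e^4\,bd\log(eK)$.

### 7.1 Proof of Theorem 4.4

On the event of Lemma 7.1, the expert with the true parameters is feasible in Line 2 of Algorithm 1. Hence $\|\mathbf z(\pi^k,\boldsymbol\vartheta^k)-\widehat{\mathbf z}\|\le\delta_{N_1}$. By (2.1) and Lemma 7.2,
$$\mathbf D_{\mathcal R_\psi}(\pi^{\mathrm E},\pi^k)\le2\delta_{N_1}+16H\Big(\sum_h\ell_h^{\pi^k}(\vartheta_h^k-\theta_h)\Big)^{1/2}.$$
Sum over $k$ and apply the Cauchy–Schwarz inequality. Lemma 7.3 with $b=16\beta$, applied at each step $h$, gives the result. ∎

### 7.2 Proof of Theorem 4.6

On the event of Lemma 7.1, the true parameters lie in $\mathcal C^{N_2}$. Comparing $\widehat\pi$ with $\pi^{\mathrm E}$ in Line 3 gives
$$\mathbf D_{\mathcal R_\psi}(\pi^{\mathrm E},\widehat\pi)\le2\delta_{N_1}+\sup_{\boldsymbol\vartheta\in\mathcal C^{N_2}}\|\mathbf z(\pi^{\mathrm E},\boldsymbol\vartheta)-\mathbf z(\pi^{\mathrm E})\|.$$
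Fix $\boldsymbol\vartheta\in\mathcal C^{N_2}$ and let $y_h=\vartheta_h-\theta_h$.

In case (i), the denominator in $\ell_h(y_h;s,a)$ is at most $2M$, so $y_h^\top\Sigma(s,a)y_h\le2M\ell_h(y_h;s,a)$. Coverage and Lemma 7.1 give
$$\mathbb E_{\pi^{\mathrm E}}\|\phi(s_h,a_h,\cdot)^\top y_h\|_1\le\big(y_h^\top\mathbb E_{\pi^{\mathrm E}}[\Sigma(s_h,a_h)]\,y_h\big)^{1/2}\le\sqrt{32M\beta/(c^\dagger N_2)}.$$
Now apply the second bound of Lemma 7.2.

In case (ii), $\ell_h^{\pi^{\mathrm E}}(y_h)\le C^{\mathrm E}\ell_h^{\pi^{\mathrm A}}(y_h)\le16C^{\mathrm E}\beta/N_2$. Now apply the first bound. ∎

### 7.3 Proof of Proposition 4.5

Fix $h\ge2$, and let $\kappa^k$ be the kernel term in the $k$-th update. Split
$$\rho_h^{\pi^{\mathrm E}}-\rho_h^{\pi^k}=(\widehat\rho_h-\kappa^k)+(\kappa^k-\rho_h^{\pi^k})+(\rho_h^{\pi^{\mathrm E}}-\widehat\rho_h).$$
Pair each term with $f-f_h^k$, sum over $k$, and take the supremum over $|f|\le1$.

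- Clipping is the $L^2$ projection onto $\{|f|\le1\}$, and $\|\widehat\rho_h-\kappa^k\|_2\le2\sqrt M$. The online gradient bound shows that the first term contributes at most $1/(2\eta)+2\eta MK=2\sqrt{MK}$.
- By (5.1) and (5.2), the second terms are martingale differences with second moment at most $M$. They contribute at most $\sqrt{MK}$ in expectation.
- The third term contributes at most $2K\sqrt{M/N_1}$ in expectation.

Summing over $h$ proves the claim. ∎

## 8 Conclusion

In regular linear kernel MDPs, GAIL can compete against all bounded state rewards. The quantity $R^2\,\mathrm{Vol}(\mathcal S)$ sets the number of demonstrations, and we determined that number up to constants for three formats. Two questions remain open. Our estimator for state trajectories comes from a minimax theorem, and we have no efficient construction of it. We also do not know whether the terms involving $d$ in the two state-only formats are necessary when the dynamics are unknown.

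## Appendix A Proofs of Supporting Lemmas: Target Estimation

### A.1 A Localized Width Bound

The following is a version of the bound of Bellec (2019) in which the radius is controlled only on average. It uses Maurey's sampling argument.

**Lemma A.1.** Let $p_1,\dots,p_A\in L^2$ have squared norms at most $M$. Let $\bar p$ be a fixed point and $Y$ a random point of their convex hull, and put $v=\mathbb E\|Y-\bar p\|_2^2/M$. If $G$ is a standard Gaussian vector in a finite-dimensional subspace of $L^2$, arbitrarily dependent on $Y$, then
$$\mathbb E\langle G,Y\rangle\le C\sqrt{M\log(1+Av)}.$$

*Proof.* We have $v\le4$ and $\mathbb E\langle G,\bar p\rangle=0$. The projection of $G$ onto the span of $p_1,\dots,p_A$ has second moment at most $A$. The Cauchy–Schwarz inequality gives the bound $\sqrt{MAv}$, which suffices when $Av\le1$.

Suppose $Av>1$, and let $m=\lceil1/v\rceil$. Given $(G,Y)$, draw $m$ independent vertices with mean $Y$, and let $\widehat Y$ be their average. Then $\mathbb E\langle G,Y\rangle=\mathbb E\langle G,\widehat Y-\bar p\rangle$ and
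$$\mathbb E\|\widehat Y-\bar p\|_2^2\le Mv+M/m\le2Mv.$$
The number of possible values of $\widehat Y$ is $n\le\binom{A+m-1}{m}\le(e(1+Av))^m$. The largest square of $n$ centered Gaussians with variances at most one has expectation at most $C\log(2n)$. Applying this to the normalized directions of $\widehat Y-\bar p$ gives
$$\mathbb E\langle G,Y\rangle\le C\sqrt{Mv\log(2n)}.$$
The claim follows from $mv\le5$ and $1+Av\ge2$. ∎

### A.2 Proof of Lemma 5.1

Let $\widehat w=\mathbb E[w\mid U]$. We have $\mathbb E\langle U,\widehat w\rangle=\mathbb E\langle U,w\rangle=\gamma\,\mathbb E\|w\|_2^2$ and $\mathbb E\langle w,\widehat w\rangle=\mathbb E\|\widehat w\|_2^2$. Since $G=U-\gamma w$,
$$\gamma\,\mathbb E\|w-\widehat w\|_2^2=\mathbb E\langle G,\widehat w\rangle.\tag{A.1}$$

Let $p_{u,s}$ be the density of $T$ given $(U,S)=(u,s)$, and let $\bar p_s$ be its density given $S=s$. Both lie in the convex hull of the $A$ densities $\mathcal P_\vartheta(\cdot\mid s,a)$. Also $\widehat w=\mathbb E[p_{U,S}\mid U]$, because both sides are the density of $T$ given $U$.

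Draw $\widetilde S$ from the law of $S$ given $U$, conditionally independently of $G$. Then $(U,\widetilde S)$ has the law of $(U,S)$, and
$$\mathbb E\langle G,\widehat w\rangle=\mathbb E\langle G,p_{U,\widetilde S}\rangle,\qquad I(G;\widetilde S)\le I(U;S)\le v.$$

Condition on $\widetilde S=s$. Let $k_s$ be the KL divergence of the conditional law of $G$ from the standard Gaussian law. By Talagrand's inequality (Talagrand, 1996), $G$ can be coupled with a standard Gaussian $G'$ so that $\mathbb E[\|G-G'\|_2^2\mid\widetilde S=s]\le2k_s$.

Any two densities $p,p'$ bounded by $M$ satisfy
$$\|p-p'\|_2^2\le4M\int(\sqrt p-\sqrt{p'})^2\le4M\,\mathrm{KL}(p\,\|\,p').$$
Hence $\mathbb E[\|p_{U,s}-\bar p_s\|_2^2\mid\widetilde S=s]\le4M\,I(U;T\mid S=s)$. Apply the Cauchy–Schwarz inequality to $G-G'$ and Lemma A.1 to $G'$. This gives
$$\mathbb E\big[\langle G,p_{U,s}\rangle\mid\widetilde S=s\big]\le\sqrt{2Mk_s}+C\sqrt{M\log\big(1+4A\,I(U;T\mid S=s)\big)}.$$
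Average over $s$ by Jensen's inequality, using $\mathbb E\,k_{\widetilde S}=I(G;\widetilde S)\le v$ and $I(U;T\mid S)\le v$. Together with (A.1), this proves the first claim.

For the second claim, write $U_g=gw+G$. The I-MMSE identity (Guo et al., 2005) states that
$$I(w;U_\gamma)=\int_0^\gamma g\,\mathbb E\big\|w-\mathbb E[w\mid U_g]\big\|_2^2\,\mathrm dg.$$
For $g\le\gamma$, the variable $U_g$ can be simulated from $U_\gamma$ by scaling and adding independent noise. Hence $I(U_g;X)\le v$. By the first claim, the integrand is at most $\omega(v)$. ∎

## Appendix B Proofs of Supporting Lemmas: Minimax Optimality

### B.1 Proof of Lemma 6.1

Fix an even $h<H$. Under every policy, the block at step $h$ is uniform. Let $p^b_{j,a}$ be the probability of $(j,a)$ given block $b$ under $\widehat\pi$. It is determined by $\widehat\pi$, since the MDP does not depend on $\sigma$. For the expert, this probability is $p^{\mathrm E,b}_{j,a}=\mathbf 1\{a=\sigma_j^{h,b}\}/q$. Khintchine's inequality with its sharp constant (Szarek, 1976) gives, for uniform signs $z$,
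$$\|\rho_{h+1}^{\widehat\pi}-\rho_{h+1}^{\pi^{\mathrm E}}\|_1=\frac\alpha L\sum_b\mathbb E_z\Big|\sum_{j,a}(p^b_{j,a}-p^{\mathrm E,b}_{j,a})z_{j,a}\Big|\ge\frac\alpha{\sqrt2L}\sum_b\|p^b-p^{\mathrm E,b}\|_2.\tag{B.1}$$

Fix $b$. Let $\widehat\sigma_j\in\arg\max_ap^b_{j,a}$, and let $\zeta$ be the fraction of indices $j$ with $\widehat\sigma_j\ne\sigma_j^{h,b}$. For such an index, put $y=p^b_{j,\sigma_j^{h,b}}$. Row $j$ contributes at least $(1/q-y)^2+y^2\ge1/(2q^2)$ to the squared Euclidean distance. It contributes at least $1/q$ to the $\ell_1$ distance. Therefore
$$\|p^b-p^{\mathrm E,b}\|_2\ge\zeta/\sqrt{2q},\qquad\|p^b-p^{\mathrm E,b}\|_1\ge\zeta.\tag{B.2}$$

Let $\bar\zeta=\mathbb E\zeta$, and let $\mathsf h$ be the binary entropy. Independence of the coordinates of $\sigma^{h,b}$, Fano's inequality and concavity give
$$I(\sigma^{h,b};\mathbb D^{\mathrm E})\ge q\big[\log B-\mathsf h(\bar\zeta)-\bar\zeta\log(B-1)\big].$$
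If $\bar\zeta\le1/4$, the bracket exceeds $\frac16\log B$. Indeed, it is at least $0.13$ for $B=2$, and at least $\frac34\log B-0.563$ for $B\ge3$. The hypothesis therefore forces $\bar\zeta>1/4$.

By (B.1) and (B.2), the expected $L^1$ distance between the state laws at step $h+1$ is at least $\alpha/(8\sqrt q)$. Between the state-action laws at step $h$, it is at least $1/4$. There are $\lfloor(H-1)/2\rfloor\ge H/4$ even steps $h<H$, which proves both claims. ∎

### B.2 Proof of Lemma 6.2

For each $(h,b)$, reveal the number $n_j$ of demonstrations with labels $(b,j)$ at step $h$. Also reveal their $n=\sum_jn_j$ outcome vectors $z^1,\dots,z^n$ in uniformly random order. In both cases of the lemma, $\mathbb D^{\mathrm E}$ can be simulated from these records without knowing $\sigma$, because the demonstrations are exchangeable and restart after every outcome state.

The counts are independent of $\sigma$. Given the counts, the pairs consisting of $\sigma^{h,b}$ and its outcome vectors are independent across $(h,b)$. Fix $(h,b)$ and the counts. Let $\mathbb P_\sigma$ be the law of $(z^1,\dots,z^n)$, and let $\mathbb U$ be the uniform law. It suffices to bound the expectation of
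$$\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb U)\le\log\mathbb E_{\mathbb U}\Big(\frac{\mathrm d\mathbb P_\sigma}{\mathrm d\mathbb U}\Big)^2.$$

List the labels as $j_1,\dots,j_n$, and let $\tau$ be a uniform permutation of $[n]$. Under the uniform law, the product $(1+\alpha z_{j,\sigma_j})(1+\alpha z_{j',\sigma_{j'}})$ has mean $1+\alpha^2\mathbf 1\{j=j'\}$. The second moment therefore equals
$$\mathbb E_\tau\prod_{i=1}^n\big(1+\alpha^2\mathbf 1\{j_{\tau(i)}=j_i\}\big)=\sum_{F\subset[n]}\alpha^{2|F|}\,\mathbb P\big(j_{\tau(i)}=j_i\text{ for all }i\in F\big).$$
Since $n(n-1)\cdots(n-|F|+1)\ge(n/e)^{|F|}$, the probability is at most $\prod_{i\in F}(en_{j_i}/n)$. The sum is thus at most
$$\prod_{i=1}^n\big(1+e\alpha^2n_{j_i}/n\big)\le\exp\Big(e\alpha^2\sum_jn_j^2/n\Big).$$
Given $n\ge1$, the counts are uniform multinomial, so $\mathbb E[\sum_jn_j^2/n\mid n]\le1+n/q$. The case $n=0$ contributes nothing, and $\mathbb E\,n=N_1/L$. ∎

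## Appendix C Proofs of Supporting Lemmas: Online and Offline GAIL

### C.1 Proof of Lemma 7.1

Fix $h$ and let $\eta=1/(MN^2)$. Consider the functions $W=\mathcal P_{\vartheta'}+N^{-2}$ for $\vartheta'\in\Theta_\eta$. By (2.2), every $\vartheta\in\Theta$ has such a function with $\mathcal P_\vartheta\le W\le\mathcal P_\vartheta+2N^{-2}$.

Let $Z_\tau$ be the ratio $W/\mathcal P_h$ at the $\tau$-th observed transition. Let $\mathcal G_\tau$ be either the history before episode $\tau$ or the history up to $(s_h^\tau,a_h^\tau)$. Apply Ville's inequality and a union bound over $\Theta_\eta$. With probability at least $1-\xi/H$, for all $W$, all $n\le N$ and both choices of $\mathcal G_\tau$,
$$\prod_{\tau\le n}Z_\tau\le e^{\beta-1}(1+N^{-2})^n\le e^\beta,\qquad\prod_{\tau\le n}\sqrt{Z_\tau}\le e^{\beta-1}\prod_{\tau\le n}\mathbb E\big[\sqrt{Z_\tau}\mid\mathcal G_\tau\big].\tag{C.1}$$
The first inequality shows that $\theta_h\in\mathcal C_h^n$.

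For each $\vartheta$, let $D_\tau(\vartheta)$ be the conditional expectation given $\mathcal G_\tau$ of $\int(\sqrt{\mathcal P_\vartheta}-\sqrt{\mathcal P_h})^2$ at $(s_h^\tau,a_h^\tau)$. For the function $W$ associated with $\vartheta$,
$$\mathbb E[\sqrt{Z_\tau}\mid\mathcal G_\tau]\le1-D_\tau(\vartheta)/2+\sqrt2/N.$$
If $\vartheta\in\mathcal C_h^n$, then $\prod_{\tau\le n}\sqrt{Z_\tau}\ge e^{-\beta/2}$. The second inequality in (C.1) then gives
$$\sum_{\tau\le n}D_\tau(\vartheta)\le3\beta-2+2\sqrt2\le4\beta.$$
Finally, $(\sqrt p+\sqrt{p'})^2\le4(p+|p'-p|)$ implies that $\ell_h(\vartheta-\theta_h;s,a)\le4\int(\sqrt{\mathcal P_\vartheta}-\sqrt{\mathcal P_h})^2$. A union bound over $h$ completes the proof. ∎

### C.2 Proof of Lemma 7.2

Let $F$ be a function of the trajectory with values in $[0,1]$. Let $V_h$ and $Q_h$ be its expectations under $(\pi,\boldsymbol\vartheta)$, started from the history up to $s_h$ and up to $a_h$, respectively. Put $\Delta_h=\phi(s_h,a_h,\cdot)^\top y_h$ and
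$$\iota_h=Q_h-\mathcal P_hV_{h+1}=\int\Delta_hV_{h+1}.$$
By telescoping, the expectations of $F$ in the two models differ by at most $\Gamma=\sum_h\mathbb E_\pi|\iota_h|$. Since $\int\Delta_h=0$, we have $|\iota_h|\le\|\Delta_h\|_1/2$.

For the other bound, let $g=\Delta_h^2/(\mathcal P_h+|\Delta_h|)$. Solving this relation for $|\Delta_h|$ gives $|\Delta_h|\le g+\sqrt{g\mathcal P_h}$. Write $\ell_h=\int g$, and let $\varsigma_h^2$ be the variance of $V_{h+1}$ under $\mathcal P_h(\cdot\mid s_h,a_h)$. Centering $V_{h+1}$ gives $|\iota_h|\le\ell_h+\varsigma_h\sqrt{\ell_h}$. Also,
$$\mathbb E_\pi\varsigma_h^2=\mathbb E_\pi\big[V_{h+1}^2-(Q_h-\iota_h)^2\big]\le\mathbb E_\pi\big[V_{h+1}^2-V_h^2\big]+2\,\mathbb E_\pi|\iota_h|.$$
With $\Lambda=\sum_h\ell_h^\pi(y_h)$, it follows that
$$\Gamma\le\Lambda+\sqrt{\Lambda(1+2\Gamma)}\le2\Lambda+\sqrt\Lambda+\Gamma/2.$$
The total variation between the two trajectory laws is therefore at most $\min\{1,4\Lambda+2\sqrt\Lambda\}\le4\sqrt\Lambda$.

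The profile norm has at most $2H$ terms, and each is at most twice the total variation. Both bounds follow. ∎

### C.3 Proof of Lemma 7.3

For $p\ge0$, the function $g(u)=u^2/(p+|u|)$ is even and convex. The function $u\mapsto g(\sqrt u)$ is concave and vanishes at zero, so it is subadditive. Hence
$$g(u+y)+g(u-y)\le2g\big(\sqrt{u^2+y^2}\big)\le2g(u)+2g(y).$$
Write $\ell_k=\ell_h^{\pi^k}$. Integrating this inequality, and using convexity and evenness, we obtain
$$\ell_k(u+y)+\ell_k(u-y)\le2\ell_k(u)+2\ell_k(y),\qquad\max\{\ell_k(u+y),\ell_k(u-y)\}\ge\ell_k(y).\tag{C.2}$$
Also $\ell_k(u)\le\|u\|_*$.

By John's theorem, there is a Euclidean norm with $|u|\le\|u\|_*/2\le\sqrt d\,|u|$. Define
$$F_k(u)=|u|^2+\frac1b\sum_{j<k}\ell_j(u),\qquad\Phi_k=\int_{\mathbb R^d}e^{-F_k(u)}\,\mathrm du,\qquad\varrho_k=e^{-F_k}/\Phi_k.$$
Since $F_{K+1}(u)\le(1+K^2)|u|^2+d$,
$$\log(\Phi_1/\Phi_{K+1})\le d+\tfrac d2\log(1+K^2)\le2d\log(eK).\tag{C.3}$$

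Fix $k$ and write $y=y_k$, so that $F_k(y)\le2$. The first inequality in (C.2) also holds for $F_k$. Therefore
$$\int\sqrt{\varrho_k(u+y)\varrho_k(u-y)}\,\mathrm du\ge e^{-F_k(y)}\ge e^{-2}.$$
By the Cauchy–Schwarz inequality, $\int\min\{\varrho_k(u+y),\varrho_k(u-y)\}\,\mathrm du\ge e^{-4}/2$.

Let $\chi=1-e^{-\ell_k/b}$. The second inequality in (C.2) gives $\chi(u+y)+\chi(u-y)\ge\chi(y)$. Moreover $\chi(y)\ge\ell_k(y)/(2b)$, because $\ell_k(y)\le2\le b$. Consequently,
$$\log\frac{\Phi_k}{\Phi_{k+1}}\ge\int\chi\varrho_k=\frac12\int\big[(\chi\varrho_k)(u+y)+(\chi\varrho_k)(u-y)\big]\,\mathrm du\ge\frac{\ell_k(y_k)}{8e^4b}.$$
Summing over $k$ and applying (C.3) proves the lemma. ∎
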